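\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\teta}{\tilde{\eta}}
\newcommand{\heta}{\hat{\eta}}
\newcommand{\hQ}{\hat{Q}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{A Small Random Perturbation Removes the Irreducible Error of\\ Instance and Label Dependent Label Noise in High Dimensions}
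\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When label noise depends on both the instance and the label, every learning method has a worst-case excess risk proportional to the noise level. This is commonly taken to mean that clean samples or a model of the noise are indispensable. We show that the worst case is unstable in high dimensions. Let an adversary choose a feature distribution, a bounded Lipschitz log-odds function, and two arbitrary measurable noise functions with sum at most $\rho$. Then add Gaussian noise to the features, and add to the log-odds a random linear function of slope $\sigma$ that the learner does not know. If $\rho<1/2$, the irreducible error becomes polynomially small in the dimension, even when $\sigma$ is itself polynomially small. If $\rho\ge 1/2$, an excess risk of $\rho/16$ remains. For a known feature distribution, our sample size does not depend on the complexity of the noise functions. It grows with $1/\sigma$ as $\exp(\Theta(1/\sigma^2))$, which we prove to be necessary. Finally, for every $\rho<1$, this factor becomes polynomial if the learner also has a number of clean samples that is independent of the dimension and of the size of the hypothesis class.
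\end{abstract}

\section{Introduction}\label{sec:intro}

Training labels are often wrong, and the errors are rarely spread evenly over the data. For binary labels, they can be described by two noise functions: $\rho_y(x)$ is the probability that an instance $x$ with true label $y$ is recorded as $-y$. A basic question is when the true labels can be predicted from the corrupted ones.

The question is well understood when the noise functions are constant. This includes \textit{random classification noise} \citep{angluin} and \textit{class-conditional noise} (CCN). Under CCN, a corrected loss removes the bias \citep{natarajan}, and the two noise rates can be estimated at \textit{anchor points}, which are instances whose true label is certain \citep{scott,liutao}.

The \textit{instance and label dependent noise} (ILN) model only requires $\rho_+(x)+\rho_-(x)\le\rho<1$. \citet{im} showed that empirical risk minimization (ERM) on the noisy labels then has an \textit{irreducible error} of order $\rho$. They also showed that no estimator has worst-case excess 0-1 risk below $\rho/16$, even in the presence of anchor points, and they asked which further assumptions make learning possible. \citet{zhu24} refined these bounds and again found that ignoring the noise is nearly optimal. For adversarial label noise, the optimal constant was recently found by \citet{blanc}.

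The known positive results restrict the noise or supply more information. One can assume that the noise preserves the Bayes classifier \citep{menon,cannings}, or that it follows a structural or generative model \citep{xia,yao}. One can also ask an expert to relabel part of the data \citep{cheng,zhu26}, or collect three independent labels per instance \citep{liu23}. The result closest to ours comes from econometrics. \citet{lewbel} identified a binary choice model under instance dependent misclassification, given a known covariate that affects the true label but not the noise.

In this paper, we leave the noise functions unrestricted and ask how typical the hard problems are. The lower bound of \citet{im} tailors the noise exactly to the clean distribution. In the manner of smoothed analysis \citep{spielman}, we let the adversary do this and then perturb the clean log-odds by $\sigma g^\top x$, where $g$ is a random unit vector in $\R^d$. The features have an arbitrary distribution convolved with a Gaussian. We obtain three results.
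\begin{enumerate}
\item For $\rho<1/2$, a single estimator recovers the clean regression function from noisy samples alone, apart from an exceptional set of directions $g$ of measure $e^{-\sqrt d}$ (Theorem \ref{thm:main}). Over all bounded Lipschitz log-odds, the irreducible error tends to zero as soon as $\sigma d^{1/8}\to\infty$ (Corollary \ref{cor:irreducible}).
\item For every $\rho<1$, sample sizes polynomial in $1/\sigma$ suffice if some samples are clean. The number of clean samples depends neither on $d$ nor on the size of the hypothesis class (Theorem \ref{thm:clean}).
\item The lower bound $\rho/16$ persists if $\rho\ge1/2$, if there are fewer than $e^{\rho^2/(2\sigma^2)}/10$ noisy samples, or if the noise is chosen after $g$ (Theorem \ref{thm:lower}).
\end{enumerate}
To our knowledge, these are the first guarantees of vanishing excess risk from one noisy label per instance that allow arbitrary noise functions of constant size, including those that change the Bayes classifier. They are information-theoretic: our estimators are not computationally efficient, and we have not optimized the exponents.

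The proof has two main parts. First, a bounded function on a high-dimensional space is nearly constant along a random direction, in a weak sense and uniformly over a large ball. Thus $g$ plays the role of Lewbel's excluded covariate. Second, the learner must use this covariate without knowing it, although the adversary can plant imitations of it in the noise. We resolve this with a selection rule based on the fact that translations commute.

Smoothing has been used to remove computational barriers to learning \citep{chandrasekaran}, while here it removes a failure of identifiability. The idea that a generic orientation separates two mechanisms also appears in work on confounding in linear models \citep{janzing,cevid}.

\paragraph{Organization} Section \ref{sec:setting} defines the model. Section \ref{sec:upper} presents the estimators and their guarantees, and Section \ref{sec:lower} proves the lower bounds. The remaining proofs are in Appendix \ref{app}.

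\section{Problem setting}\label{sec:setting}

Let $X\in\R^d$ be the feature vector, $Y\in\{-1,+1\}$ the true label, and $\tilde Y$ the noisy label. Given $(X,Y)$, we have $\tilde Y=-Y$ with probability $\rho_Y(X)$. We write $\eta(x)=\Prob(Y=1\mid X=x)$ and $\teta(x)=\Prob(\tilde Y=1\mid X=x)$. Our assumption on the noise is that of \citet{im}.

\begin{assumption}\label{assm:noise}
The functions $\rho_+,\rho_-\ge0$ are measurable, and $\rho_+(x)+\rho_-(x)\le\rho<1$ for all $x$.
\end{assumption}

Put $c_+=1-\rho_+$, $c_-=\rho_-$ and $a=c_+-c_-$. Then
\begin{equation}\label{eq:mix}
\teta=c_-+a\eta=c_+-a(1-\eta),\qquad c_-\le\rho,\qquad c_+\ge1-\rho,\qquad 1-\rho\le a\le1 .
\end{equation}
Let $\Phi(t)=1/(1+e^{-t})$, and let $\cF$ be a known class of $L$-Lipschitz functions on $\R^d$, where $L\ge1$.

\begin{assumption}\label{assm:smooth}
We have $X=X_0+Z$, where $X_0$ has an arbitrary distribution $P_0$ and $Z\sim N(0,I_d)$ is independent of $X_0$. For some $f_0\in\cF$, $\sigma\in(0,1]$ and unit vector $g$,
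\[
\eta(x)=\Phi(\lambda(x)),\qquad \lambda(x)=f_0(x)+\sigma g^\top x .
\]
\end{assumption}

Both assumptions are in force throughout. We call $(P_0,f_0,\rho_+,\rho_-)$ the \textit{base problem}. Its four parts may be chosen jointly, so the noise may be tailored to $f_0$. The vector $g$ is chosen afterwards. We write $\upsilon$ for the uniform distribution on the unit sphere and $\E_g$ for the expectation over $g\sim\upsilon$.

The unit variance of $Z$ is only a choice of scale. If $\|X_0\|\approx K\sqrt d$ with $K\ge1$, the features move by a relative amount $1/K$ and the log-odds move by about $\sigma K$. Both can be small.

The learner observes $n$ i.i.d.\ noisy samples $(x_i,\tilde y_i)$. It knows $\cF$ and the numerical parameters, but not $f_0$, $g$ or the noise functions. Unless we say otherwise, it also knows the density $\mu$ of $X$, which corresponds to having unlimited unlabeled data. The lower bound of \citet{im} holds with a known feature distribution as well.

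We measure an estimate $\heta:\R^d\to[0,1]$ by
\[
\err(\heta)=\E\big[(\heta(X)-\eta(X))^2\big].
\]
The classifier $\operatorname{sgn}(\heta-1/2)$ has excess 0-1 risk at most $2\sqrt{\err(\heta)}$. More generally, consider any loss and any class of predictors with $|\ell(f(x),1)-\ell(f(x),-1)|\le C_\ell$. Replacing $\eta$ by $\heta$ changes every $\ell$-risk by at most $C_\ell\sqrt{\err(\heta)}$. The plug-in minimizer therefore has excess $\ell$-risk at most $2C_\ell\sqrt{\err(\heta)}$.

The candidate regression functions form the class
\[
\cG=\{x\mapsto\Phi(f(x)+v^\top x): f\in\cF,\ \|v\|=\sigma\}.
\]
It contains $\eta$, and its members are $(L/2)$-Lipschitz. With independent random signs $\xi_i$, we measure its complexity by
\[
G(n)=\sqrt{\frac dn}+\sup_{\|q\|\le2\sqrt d}\ \E\sup_{f\in\cF,\ \|v\|=\sigma}\ \frac1n\sum_{i=1}^n\xi_i\big(f(x_i+q)+v^\top(x_i+q)\big).
\]
This quantity does not involve the noise functions. The letters $C$ and $c$ without subscripts denote large and small positive universal constants.

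\section{Learning the clean distribution from noisy samples}\label{sec:upper}

Our estimators use the noisy data only through the \textit{shifted moments}
\[
Q(p,h)=\E\big[\teta(X+p)\,h(X)\big],\qquad p\in\R^d .
\]
Let $\gamma=1/2-\rho$. For $D\ge1$, let $\cH_D$ be the set of test functions $x\mapsto\psi(\zeta(x+q))$, where $\zeta\in\cG$, $\|q\|\le D$, and $\psi(t)$ is one of
\[
t,\qquad t^2,\qquad(\gamma-t)_+,\qquad(t-1+\gamma)_+ .
\]
These functions are $L$-Lipschitz and take values in $[0,1]$. Although $\teta$ may be too irregular to estimate, its shifted moments can be estimated by importance weighting.

\begin{lemma}\label{lem:estimate}
Let $1\le D\le\sqrt d$ and $\delta\in(0,1)$, and suppose that $G(n)\le c\delta^3e^{-2D^2}/L$. There is an estimator $\hQ$ such that, with probability at least $1-\delta$,
\[
|\hQ(p,h)-Q(p,h)|\le\delta\qquad\text{for all }\|p\|\le D\text{ and }h\in\cH_D .
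\]
\end{lemma}

We compare two shifts by the empirical pseudometric
\[
\dist(p,p')=\sup_{\zeta\in\cG}\ \max_{h\in\{\zeta,\zeta^2\}}|\hQ(p,h)-\hQ(p',h)| .
\]

\subsection{Upper bound analysis}

We begin with the effect of moving along a random direction. For $F:\R^d\to\R$, write $\bar F(p)=\E F(p+Z)$ and
\[
\osc_D(F,g)=\sup\big\{|\bar F(p')-\bar F(p)| : \|p\|,\|p'\|\le D,\ p'-p\in\R g\big\}.
\]

\begin{lemma}\label{lem:osc}
Let $F$ be either $1$-Lipschitz, or measurable with values in $[0,1]$. Let $D\ge1$, and let $\pi$ be a distribution on the unit sphere with $\KL(\pi\|\upsilon)\le\sqrt d$. Then
\[
\E_{g\sim\pi}\osc_D(F,g)\le8D^2d^{-1/4}.
\]
\end{lemma}

The difficulty is that the base point $p$ may depend on $g$. It would not be enough to know that $\bar F$ is Lipschitz, as the function $p\mapsto\|p\|$ shows. Our proof uses stochastic localization \citep{eldan,elalaoui}, together with an information bound of the kind introduced by \citet{russo}. The lemma has the following consequence for the noise functions and for $f_0$.

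\begin{lemma}\label{lem:invariance}
Let $D\ge1$, $\delta\in(0,1)$ and $d\ge C(LD)^8\delta^{-12}$. For every base problem there is a set $\cE$ with $\upsilon(\cE)\le e^{-\sqrt d}$ and the following property. If $g\notin\cE$, $\|p\|,\|p'\|\le D$ and $p'-p\in\R g$, then
\begin{align}
\big|\E\big[(c_\pm(X+p')-c_\pm(X+p))\,h(X)\big]\big|&\le\delta\quad\text{for all $L$-Lipschitz }h:\R^d\to[0,1],\label{eq:inv-noise}\\
\E\,|f_0(X+p')-f_0(X+p)|&\le\delta.\label{eq:inv-f}
\end{align}
\end{lemma}

Thus a long shift along $g$ turns almost every instance into an approximate anchor point, and it leaves the noise unchanged as far as the test functions can tell. For large $T$, the moments $Q(\pm Tg,h)$ therefore reveal $\E[c_\pm(X)h(X)]$. This is all that loss correction needs.

Since $g$ is unknown, we look for a shift that can be used in its place. Many shifts produce anchor points, but they may also change the noise. We first collect shifts that certifiably produce anchor points. We then select one that changes nothing when it is added to any of the others.

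Let $\rho<1/2$, and fix an accuracy $\varepsilon\in(0,1)$ and a number $B\ge1$. Set
\begin{equation}\label{eq:parameters}
\delta=\frac{\varepsilon\gamma^2}{1000},\qquad A=\log\frac1\delta,\qquad R=\frac{2A+1}{\sigma},\qquad T=R+\frac{B+\Omega+A+1}{\sigma},
\end{equation}
where $\Omega=\min\{LR,\ 2\sup_{f\in\cF}\|f\|_\infty\}$. With $\hQ$ from Lemma \ref{lem:estimate} for $D=2T$, the estimator has three stages.

\begin{enumerate}
\item \textit{Certification.} Call a shift $q$ \textit{positive} if, for all $\zeta\in\cG$,
\[
\hQ(q,h)\ge(1-\rho)\E h(X)-4\delta,\qquad\text{where }h=(\gamma-\zeta(\cdot+q))_+ .
\]
Call it \textit{negative} if, for all $\zeta\in\cG$,
\[
\hQ(q,h)\le\rho\,\E h(X)+4\delta,\qquad\text{where }h=(\zeta(\cdot+q)-1+\gamma)_+ .
\]
Let $\cA_+$ be the set of $p$ with $\|p\|\le T$ such that $p+r$ is positive for all $\|r\|\le R$. Define $\cA_-$ in the same way from the negative shifts.
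\item \textit{Selection.} For each sign, choose $t_\pm\in\cA_\pm$ such that
\begin{equation}\label{eq:select}
\dist(p+t_\pm,\,p)\le23\delta/\gamma^2\qquad\text{for all }p\in\cA_\pm .
\end{equation}
If there is no such choice, return $\heta=1/2$.
\item \textit{Loss correction.} Return a function $\heta\in\cG$ that minimizes, up to an additive $\delta$,
\[
\hat J(\zeta)=\hQ(t_+,\zeta^2)-\hQ(t_-,\zeta^2)+2\hQ(t_-,\zeta)-2\hQ(0,\zeta).
\]
\end{enumerate}

The last stage is a version of the corrected squared loss of \citet{natarajan}, with shifted moments in place of the noise rates. We now state our main theorem.

\begin{theorem}\label{thm:main}
Let $\rho<1/2$, take the parameters in \eqref{eq:parameters}, and suppose that
\[
d\ge C(LT)^8\delta^{-12}\qquad\text{and}\qquad G(n)\le c\delta^3e^{-8T^2}/L .
\]
For every base problem there is a set $\cE$ with $\upsilon(\cE)\le e^{-\sqrt d}$ and the following property. If $g\notin\cE$ and $\Prob(|\lambda(X)|>B)\le\delta$, then with probability at least $1-\delta$ over the noisy samples,
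\[
\err(\heta)\le\varepsilon .
\]
\end{theorem}

The bound contains no term proportional to $\rho$. The exceptional set is also small enough to tolerate some dependence between the noise and $g$. By a union bound, the adversary may pick among $e^{\sqrt d/2}$ base problems after seeing $g$, and the exceptional set still has measure at most $e^{-\sqrt d/2}$.

Averaging over $g$ gives a bound on the irreducible error. This bound does not require knowledge of $\mu$.

\begin{corollary}\label{cor:irreducible}
Let $\rho<1/2$. Suppose that the functions in $\cF$ are bounded by $B_0\ge1$, and consider base problems with $\|X_0\|\le\sqrt d/\sigma$ almost surely.
\begin{enumerate}
\item[(i)] Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon\gamma^2/1000$. If $d\ge C(LB_0/\sigma)^8\delta^{-16}$ and
\[
G(n)\le L^{-1}\exp\big(-C(B_0+\log(1/\delta))^2/\sigma^2\big),
\]
then the estimator with $B=B_0+\log(6/\delta^2)$ satisfies $\E_g\E\err(\heta)\le2\varepsilon$.
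\item[(ii)] Even if $\cF$ contains all $L$-Lipschitz functions bounded by $B_0$ and $\mu$ is unknown,
\[
\limsup_{n\to\infty}\ \inf_{\heta}\ \sup_{P_0,f_0,\rho_+,\rho_-}\E_g\E\err(\heta)\le\frac{C}{(1-2\rho)^2}\Big(\frac{LB_0}{\sigma}\Big)^{1/2}d^{-1/16}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We use the standard inequality
\begin{equation}\label{eq:sphere}
\E_g e^{g^\top x}\le e^{\|x\|^2/(2d)} .
\end{equation}
It gives $\E_g\E e^{|\sigma g^\top X|}\le2e\le6$, so $\E_g\Prob(|\lambda(X)|>B)\le\delta^2$. Hence the tail condition of Theorem \ref{thm:main} fails for at most a $\delta$ fraction of the vectors $g$. Since $T\le C(B_0+A)/\sigma$ and $A^8\le C\delta^{-4}$, the conditions on $d$ and $n$ hold. The expected error is at most $\varepsilon+2\delta+e^{-\sqrt d}\le2\varepsilon$.

(ii) Choose $\delta$ to give equality in the condition on $d$ in (i). We may assume that $\varepsilon=1000\delta/\gamma^2<1$, since otherwise the bound is trivial.

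For fixed $d$, the class $\cF$ is totally bounded in the supremum norm on every ball, and the admissible distributions of $X$ are uniformly tight. The linear part of $G(n)$ is at most $4\sqrt{d/n}$. Therefore $G(n)\to0$ uniformly in $P_0$, and (i) holds for some $n_0$ that does not depend on $P_0$.

Discretizing $P_0$ shows that the admissible densities form a totally bounded set in total variation. From the last $n-n_0$ feature vectors, the minimum distance estimator \citep{yatracos} therefore produces an admissible $\mu'$ with $\E\TV(\mu,\mu')\to0$ uniformly. This $\mu'$ is independent of $g$ and of the first $n_0$ samples. Run the estimator for $\mu'$ on those samples. Its expected error is the mean of a $[0,1]$-valued function of $n_0+1$ sample points, so it is at most $2\varepsilon+(n_0+1)\E\TV(\mu,\mu')$.
\end{proof}

\subsection{Using a few clean samples}

Theorem \ref{thm:main} uses long shifts, which require exponentially many samples in $1/\sigma^2$. Shifts of unit length are much cheaper, and they already determine $\eta$ when the direction is right. Let $\eta_\uparrow=\Phi(\lambda+\sigma)$, $\eta_\downarrow=\Phi(\lambda-\sigma)$ and $\kappa=\tanh(\sigma/2)$. Since $2\eta-1=\tanh(\lambda/2)$, the addition formula for $\tanh$ gives
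\begin{equation}\label{eq:curvature}
\eta_\uparrow-\eta_\downarrow=\frac{4\kappa\,\eta(1-\eta)}{1-\kappa^2(2\eta-1)^2}\ge\kappa e^{-|\lambda|},\qquad
\eta_\uparrow+\eta_\downarrow-2\eta=-\kappa(2\eta-1)(\eta_\uparrow-\eta_\downarrow).
\end{equation}
So the ratio of the second difference to the first determines $\eta$, and the affine map \eqref{eq:mix} does not change this ratio. This is a finite-difference form of the argument of \citet{lewbel}.

Every direction $u$ thus yields a candidate for $\eta$, and clean samples can choose among the candidates. The sphere has exponentially many directions, but the next lemma shows that the number of essentially different candidates does not depend on $d$. Similar trace bounds are used to learn multi-index models \citep{diakonikolas}.

\begin{lemma}\label{lem:trace}
For every measurable $F:\R^d\to[0,1]$ there is a positive semidefinite matrix $M$ with $\operatorname{tr}M\le1$ such that
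\[
\big|\E\big[(F(X+p)-F(X+p'))\,h(X)\big]\big|\le4L\,\|M^{1/2}(p-p')\|
\]
for all $\|p\|,\|p'\|\le1$ and all $L$-Lipschitz $h:\R^d\to[0,1]$.
\end{lemma}

\begin{theorem}\label{thm:clean}
Let $\rho<1$, $\varepsilon\in(0,1)$ and $B\ge1$, and set $\delta=(1-\rho)\sigma^2\varepsilon e^{-B}/1200$. Suppose that the learner also has $m$ independent clean samples, and that
\[
d\ge CL^8\delta^{-12},\qquad G(n)\le c\delta^3/L,\qquad m\ge CL^2/(\delta\varepsilon)^2 .
\]
There is an estimator $\heta$ such that every base problem has a set $\cE$ with $\upsilon(\cE)\le e^{-\sqrt d}$ and the following property. If $g\notin\cE$ and $\Prob(|\lambda(X)|>B)\le\varepsilon$, then $\err(\heta)\le3\varepsilon$ with probability at least $1-2\delta$.
\end{theorem}

Only the noisy sample size depends on $d$ and on the Rademacher complexity of $\cF$. We show in Section \ref{sec:lower} that, without the perturbation, order $d$ clean samples can be necessary even with unlimited noisy data.

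\subsection{Applications}

We specialize the results to the two kinds of hypothesis class considered by \citet{im}.

\begin{example}[Logistic regression]
Let $\cF=\{w^\top x+b:\|w\|\le L,\ |b|\le L\}$. Suppose that $\E e^{v^\top X_0}\le e^{K^2\|v\|^2/2}$ for all $v$, where $K\ge1$. Then $G(n)\le CLK\sqrt{d/n}$, and the tail condition of Theorem \ref{thm:main} holds for every $g$ with $B=CLK\sqrt{\log(1/\delta)}$. Fix $\rho<1/2$, $\varepsilon$, $\sigma$, $L$ and $K$. For large $d$ and all $g\notin\cE$, error $\varepsilon$ is reached with $n=O(d)$ noisy samples, which is the same order in $d$ as without noise.
\end{example}

\begin{example}[Kernel classes]
Let $k$ be a kernel with $k(x,x)\le1$ and a $1$-Lipschitz feature map. Let $\cF$ be the ball of radius $L$ in its reproducing kernel Hilbert space, and let $\|X_0\|\le\sqrt d/\sigma$. The functions in $\cF$ are $L$-Lipschitz and bounded by $L$, and $G(n)\le(L+5\sqrt d)/\sqrt n$. For fixed $\rho<1/2$, $\varepsilon$ and $L$, Corollary \ref{cor:irreducible}(i) applies with $n=d\,e^{O(1/\sigma^2)}$, once $d$ exceeds a constant multiple of $\sigma^{-8}$.
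\end{example}

\section{Lower bound analysis}\label{sec:lower}

We now show that three features of Theorem \ref{thm:main} cannot be removed: the threshold $1/2$, the exponential dependence on $1/\sigma^2$, and the order in which the noise and $g$ are chosen. Let $\mathcal R^{0/1}$ denote the clean 0-1 risk and $f^*$ the Bayes classifier.

\begin{theorem}\label{thm:lower}
Let $0<\rho<1$, $\sigma\le\rho/4$ and $X\sim N(0,I_d)$, and let $\cF$ contain the two constants $\pm\rho$. Every classifier $\hat f_n$ learned from $n$ noisy samples satisfies
\[
\sup_{f_0,\rho_+,\rho_-}\ \E_g\E\big[\mathcal R^{0/1}(\hat f_n)-\mathcal R^{0/1}(f^*)\big]\ge\frac\rho{16}
\]
in each of the following cases, for every $d$:
\begin{enumerate}
\item[(a)] $\rho\ge1/2$, and $n$ is arbitrary;
\item[(b)] $n\le\frac1{10}\exp\big(\rho^2/(2\sigma^2)\big)$;
\item[(c)] the noise functions may depend on $g$, and $n$ is arbitrary.
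\end{enumerate}
\end{theorem}

Part (b) and Corollary \ref{cor:irreducible}(i) locate the perturbation needed for polynomial sample size. Fix $\rho<1/2$, $L$, $B_0$ and a sufficiently small $\varepsilon$. Consider a bounded class that contains $\pm\rho$ and has $G(n)\le\operatorname{poly}(d)/\sqrt n$. Then polynomially many noisy samples suffice if $\sigma\sqrt{\log d}$ is bounded away from zero, and they do not suffice if it tends to zero.

\subsection{Proof of Theorem \ref{thm:lower}}

The adversary does not know $g$, but it can draw a perturbation of its own and insert the resulting regression function into the noise. This is the symmetrization argument for arbitrarily varying channels \citep{csiszar}, applied to a two-point construction like that of \citet{im}.

Any function $q:\R^d\to[0,1]$ defines admissible noise through $\rho_-=\rho q$ and $\rho_+=\rho(1-q)$. For this noise,
\begin{equation}\label{eq:q}
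\teta=(1-\rho)\eta+\rho q .
\end{equation}
For (a) and (b), draw $g_+,g_-\sim\upsilon$ independently. For $i\in\{+,-\}$, define problem $i$ by
\[
\eta^i(x)=\Phi(i\rho+\sigma g_i^\top x),\qquad q^i=\operatorname{clip}_{[0,1]}\Big(\frac12+\frac{1-\rho}\rho\Big(\eta^{-i}-\frac12\Big)\Big).
\]
The noise in problem $i$ depends only on $g_{-i}$, so it is independent of the perturbation $g_i$. The supremum in the theorem is therefore at least the excess risk averaged over $i$, $g_+$ and $g_-$.

At any $x$ where neither $q^+$ nor $q^-$ is clipped, \eqref{eq:q} gives
\[
\teta^+(x)=\teta^-(x)=(1-\rho)\big(\eta^+(x)+\eta^-(x)\big)+\rho-\tfrac12 .
\]
If $\rho\ge1/2$, clipping never occurs, and the two noisy distributions are equal. For general $\rho$, there is no clipping when $|\sigma g_i^\top x|\le\rho$ for both $i$, because then $|\eta^i(x)-1/2|\le\rho/2$. In case (b), the two laws of the $n$ noisy samples are thus within total variation distance $4ne^{-\rho^2/(2\sigma^2)}\le0.4$.

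For (c), take $g_+=g_-\sim\upsilon$, so that $0\le\eta^+-\eta^-\le\rho/2$. The choices $q^+=0$ and $q^-=(1-\rho)(\eta^+-\eta^-)/\rho$ again make the noisy distributions equal.

In all cases, fix $g_+$ and $g_-$. Since $\sigma\le\rho/4$, with probability at least $0.9$ we have $|\sigma g_i^\top X|\le\rho/2$ for both $i$. On this event, $2\eta^+-1$ and $2\eta^--1$ have opposite signs and absolute values at least $\tanh(\rho/4)\ge0.24\rho$. The two excess risks of any fixed classifier therefore sum to at least $0.9\cdot0.24\rho$. The two sample laws overlap in mass at least $0.6$, so the average excess risk is at least
\[
\tfrac12\cdot0.6\cdot0.9\cdot0.24\rho\ge\rho/16 . \tag*{\qedsymbol}
\]

\subsection{Two further comparisons}

First, the perturbation does not make it safe to ignore the noise. In the setting of Theorem \ref{thm:lower}, take $f_0=\rho$, $\rho_+=\rho$ and $\rho_-=0$. Where $|\sigma g^\top x|\le\rho/2$, we have $\teta\le(1-\rho)(1+\rho)/2<1/2$ and $2\eta-1\ge0.24\rho$. The Bayes classifier of the noisy distribution thus has excess risk at least $\rho/5$ in every dimension.

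Second, the number of clean samples in Theorem \ref{thm:clean} cannot be independent of $d$ when $\sigma=0$. Let $X\sim N(0,I_d)$ and $f_0(x)=\operatorname{clip}_{[-\rho,\rho]}(w^\top x)$ for an unknown unit vector $w$. The choice $q=\frac12-\frac{1-\rho}{\rho}(\eta-\frac12)$ in \eqref{eq:q} gives $\teta\equiv1/2$, so noisy samples carry no information about $w$. There are $e^{cd}$ unit vectors with pairwise inner products at most $1/2$, and their regression functions have pairwise squared distance at least $c\rho^2$. Each clean sample carries at most one bit about $w$. For large $d$, Fano's inequality shows that expected error below a small multiple of $\rho^2$ requires order $d$ clean samples.

\section{Conclusion}

For $\rho<1/2$, the irreducible error of the ILN model in high dimensions depends on a precise alignment between the noise and the clean distribution. A polynomially small random perturbation breaks this alignment, and the clean regression function can then be learned under arbitrary noise functions. For $\rho\ge1/2$, or with too few samples, the noise can imitate the perturbation. The resulting ambiguity can be resolved by a number of clean samples that does not grow with the dimension.

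Our results do not cover noise that is an exact function of the perturbed $\eta$, and our finite-sample bounds use the feature density. It remains open whether comparable bounds hold for an unknown density, and whether an efficient algorithm can attain them.

\appendix
\section{Proofs}\label{app}

\subsection{Proof for Lemma \ref{lem:estimate}}
\begin{proof}
Let $w_p(x)=\mu(x-p)/\mu(x)$. A change of variables gives
\[
Q(p,h)=\E\big[\mathbf 1\{\tilde Y=1\}\,w_p(X)\,h(X-p)\big].
\]
If $X_0$ is constant, then $\E w_p(X)^2=e^{\|p\|^2}$. By the joint convexity of $(s,t)\mapsto s^2/t$, we have $\E w_p(X)^2\le e^{\|p\|^2}$ for every $P_0$. Truncating $w_p$ at $W=4e^{D^2}/\delta$ therefore changes the displayed expectation by at most $\E w_p(X)^2/W\le\delta/4$.

Next, consider $Q(p,\psi(\zeta(\cdot+q)))$ as a function of $p$ and $q$. It is $L$-Lipschitz in $q$. For the dependence on $p$, put $r=p'-p$ and $F=\teta(\cdot+p)h$. Then
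\[
Q(p',h)-Q(p,h)=\E\big[\teta(X+p')(h(X)-h(X+r))\big]+\E\big[F(X+r)-F(X)\big].
\]
The laws of $X+r$ and $X$ are within total variation distance $\|r\|/2$, so $Q$ is $2L$-Lipschitz in $p$. Let $\mathcal N$ be a $\delta/(12L)$-net of the ball of radius $D$, with $|\mathcal N|\le(1+24LD/\delta)^d$. Rounding $p$ and $q$ to $\mathcal N$ changes $Q$ by at most $\delta/4$.

For $p,q\in\mathcal N$, define
\[
\hQ\big(p,\psi(\zeta(\cdot+q))\big)=\frac1n\sum_{i=1}^n\mathbf 1\{\tilde y_i=1\}\min\{w_p(x_i),W\}\,\psi(\zeta(x_i-p+q)).
\]
Extend the definition by rounding, after fixing one representation of each $h\in\cH_D$.

Fix $p,q\in\mathcal N$ and $\psi$. Each summand lies in $[0,W]$ and is a $(W/2)$-Lipschitz function of the log-odds of $\zeta$ at $x_i-p+q$. Also, $\|q-p\|\le2\sqrt d$. By symmetrization and contraction, the largest upward deviation from the mean over $\zeta\in\cG$ has expectation at most $WG(n)$. The same holds for the largest downward deviation.

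By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ all these deviations are at most
\[
WG(n)+W\sqrt{\frac{\log(8|\mathcal N|^2/\delta)}{2n}}\le CWG(n)\sqrt{\log(eLD/\delta)} .
\]
The assumption on $G(n)$ makes this at most $\delta/2$. Adding the three errors proves the lemma.
\end{proof}

\subsection{Proof for Lemma \ref{lem:osc}}
\begin{proof}
In both cases $\bar F$ is $1$-Lipschitz. Let $g\sim\pi$. Choose points $\theta^0,\theta^1$ in the ball of radius $D$, measurably in $g$, such that $\theta^1-\theta^0\in\R g$ and
\[
\bar F(\theta^1)-\bar F(\theta^0)=\osc_D(F,g).
\]
Put $\Theta=(\theta^0,\theta^1)\in\R^{2d}$, so that $\|\Theta\|^2\le2D^2$. We will reveal enough about $\Theta$ to replace it by its posterior mean, but too little to locate $g$.

Let $V_t=t\Theta+\mathsf B_t$, where $\mathsf B$ is an independent standard Brownian motion in $\R^{2d}$. Let $(\mathcal V_t)$ be the filtration generated by $V$, and let $m_t=(m_t^0,m_t^1)=\E[\Theta\mid\mathcal V_t]$. By Bayes' formula, $m_t$ is a function of $V_t$. By the innovation theorem \citep[Theorem 7.12]{liptser}, the process $\mathsf W_t=V_t-\int_0^tm_u\,du$ is a standard Brownian motion for $(\mathcal V_t)$.

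The martingale $m_t$ has orthogonal increments. Hence there is an integer $0\le k<\sqrt d$ such that
\[
\E\|m_u-m_k\|^2\le\E\|m_{k+1}-m_k\|^2\le\alpha^2:=2D^2/\sqrt d\qquad\text{for all }u\in[k,k+1].
\]

\textit{Step 1: replacing $\Theta$ by $m_k$.} We claim that
\begin{equation}\label{eq:replace}
|\E\bar F(\theta^j)-\E\bar F(m_k^j)|\le\alpha\qquad\text{for }j=0,1.
\end{equation}
The increment $S=(S^0,S^1)=V_{k+1}-V_k$ has the two representations
\[
S=\Theta+(\mathsf B_{k+1}-\mathsf B_k)=m_k+(\mathsf W_{k+1}-\mathsf W_k)+\int_k^{k+1}(m_u-m_k)\,du .
\]
The first gives $\E F(S^j)=\E\bar F(\theta^j)$. In the second, $\mathsf W_{k+1}-\mathsf W_k$ is a standard Gaussian vector independent of $m_k$, and the integral has expected norm at most $\alpha$. This proves \eqref{eq:replace} when $F$ is $1$-Lipschitz.

When $F$ takes values in $[0,1]$, define a measure $\Prob'$ by
\[
\frac{d\Prob'}{d\Prob}=\exp\Big(-\int_k^{k+1}(m_u-m_k)^\top d\mathsf W_u-\frac12\int_k^{k+1}\|m_u-m_k\|^2du\Big).
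\]
The integrand is bounded, so Girsanov's theorem applies. The measure $\Prob'$ agrees with $\Prob$ on $\mathcal V_k$, and under $\Prob'$ the vector $S-m_k$ is standard Gaussian and independent of $\mathcal V_k$. Thus $\E'F(S^j)=\E\bar F(m_k^j)$. Since $\KL(\Prob\|\Prob')\le\alpha^2/2$, Pinsker's inequality gives \eqref{eq:replace}.

\textit{Step 2: the two posterior means are close.} Let $z$ be the unit vector in the direction of $m_k^1-m_k^0$, and a fixed unit vector if this difference vanishes. Since $z$ is a function of $V_k$,
\[
\E\|m_k^1-m_k^0\|=\E\big[z^\top(\theta^1-\theta^0)\big]\le2D\,\E|z^\top g| .
\]
The relative entropy of the law of $(g,V_k)$ with respect to $\upsilon\otimes N(0,kI_{2d})$ is
\[
\KL(\pi\|\upsilon)+\tfrac k2\E\|\Theta\|^2\le2D^2\sqrt d .
\]
Under the product law, $g$ is uniform and independent of $z$. The Donsker--Varadhan inequality and \eqref{eq:sphere} therefore give, for all $\tau>0$,
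\[
\tau\,\E|z^\top g|\le2D^2\sqrt d+\log2+\tau^2/(2d).
\]
Optimizing over $\tau$ yields $\E|z^\top g|\le\sqrt6\,Dd^{-1/4}$.

Combining the two steps and using that $\bar F$ is $1$-Lipschitz, we obtain
\[
\E\osc_D(F,g)\le2\alpha+2\sqrt6\,D^2d^{-1/4}\le8D^2d^{-1/4}.\qedhere
\]
\end{proof}

\subsection{Proof for Lemma \ref{lem:invariance}}
\begin{proof}
Let $\beta=\delta/(4L)$. Write $X=U+\beta Z'$, where $U=X_0+\sqrt{1-\beta^2}\,Z''$ and $Z',Z''$ are standard Gaussian vectors independent of each other and of $X_0$. Define
\[
\Gamma(g)=\sum_{\phi\in\{c_+,c_-,f_0\}}\E_U\osc_{D/\beta}\big(\phi(U+\beta\,\cdot),\,g\big),\qquad\cE=\{g:\Gamma(g)>\delta/2\}.
\]
For each value of $U$, the functions $c_\pm(U+\beta\,\cdot)$ take values in $[0,1]$, and $f_0(U+\beta\,\cdot)$ is $1$-Lipschitz.

Suppose that $\upsilon(\cE)>e^{-\sqrt d}$, and let $\pi$ be $\upsilon$ conditioned on $\cE$. Then $\KL(\pi\|\upsilon)\le\sqrt d$, and Lemma \ref{lem:osc} gives
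\[
\delta/2<\E_{g\sim\pi}\Gamma(g)\le24(4LD/\delta)^2d^{-1/4}.
\]
This contradicts $d\ge768^4(LD)^8\delta^{-12}$. Hence $\upsilon(\cE)\le e^{-\sqrt d}$.

Now let $g\notin\cE$, and let $p,p'$ be as in the lemma. For each $\phi\in\{c_+,c_-,f_0\}$,
\begin{equation}\label{eq:conditional}
\E\,\big|\E[\phi(X+p')-\phi(X+p)\mid U]\big|\le\Gamma(g)\le\delta/2 .
\end{equation}
For any $L$-Lipschitz function $h$, the Gaussian Poincar\'e inequality gives
\[
\E\big|h(X)-\E[h(X)\mid U]\big|\le L\beta=\delta/4 .
\]
To prove \eqref{eq:inv-noise}, replace $h(X)$ by $\E[h(X)\mid U]\in[0,1]$ at a cost of $\delta/4$, and apply \eqref{eq:conditional}. To prove \eqref{eq:inv-f}, replace $f_0(X+p)$ and $f_0(X+p')$ by their conditional means at a total cost of $\delta/2$, and apply \eqref{eq:conditional}.
\end{proof}

\subsection{Proof for Theorem \ref{thm:main}}
\begin{proof}
The assumptions allow us to apply Lemmas \ref{lem:estimate} and \ref{lem:invariance} with $D=2T$. Take $\cE$ from Lemma \ref{lem:invariance}, fix $g$ as in the theorem, and work on the event of Lemma \ref{lem:estimate}. Since $R\le T$, every shift below has norm at most $2T$.

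We record two facts. By \eqref{eq:inv-f} and Markov's inequality,
\begin{equation}\label{eq:drift}
\Prob\big(\lambda(X+p+sg)<\lambda(X+p)+\sigma s-1\big)\le\delta
\end{equation}
whenever $\|p\|,\|p+sg\|\le2T$. Also, put $b(p)=\E[1-\eta(X+p)]$. By \eqref{eq:mix} and $1-\Phi(A)\le\delta$, for every $h$ with values in $[0,1]$,
\begin{equation}\label{eq:anchor}
\big|Q(p,h)-\E[c_+(X+p)h(X)]\big|\le b(p)\le\Prob(\lambda(X+p)<A)+\delta .
\end{equation}
Let $t^*=Tg$.

\textit{Step 1: $t^*$ belongs to $\cA_+$.} Let $\|r\|\le R$. For every $x$ we have $\lambda(x+r)\ge\lambda(x)-\Omega-\sigma R$. By \eqref{eq:drift} and the tail condition, with probability at least $1-2\delta$,
\[
\lambda(X+r+t^*)\ge-B-\Omega-\sigma R+\sigma T-1=A .
\]
Hence $b(t^*+r)\le3\delta$. Since $c_+\ge1-\rho$, \eqref{eq:anchor} gives $\hQ(t^*+r,h)\ge(1-\rho)\E h(X)-4\delta$ for all $h\in\cH_{2T}$. So $t^*+r$ is positive.

\textit{Step 2: every shift in $\cA_+$ produces anchor points.} Let $p\in\cA_+$, so that $q=p-Rg$ is positive. Apply the definition with $\zeta=\eta$, that is, with $h=(\gamma-\eta(\cdot+q))_+$. Wherever $h(x)>0$, \eqref{eq:mix} gives $\teta(x+q)\le\rho+\gamma=(1-\rho)-\gamma$. Therefore
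\[
(1-\rho)\E h(X)-5\delta\le Q(q,h)\le(1-\rho-\gamma)\E h(X),
\]
and $\E h(X)\le5\delta/\gamma$. By Markov's inequality, $\eta(X+q)>\gamma/2$ with probability at least $1-10\delta/\gamma^2$. On this event, $\lambda(X+q)\ge\log(\gamma/2)\ge-A$.

Both $p$ and $p+t^*$ have the form $q+sg$ with $s\ge R$, and $\sigma R-1=2A$. By \eqref{eq:drift} and \eqref{eq:anchor}, and since $\gamma^2\le1/4$,
\[
\max\{b(p),\,b(p+t^*)\}\le10\delta/\gamma^2+2\delta\le11\delta/\gamma^2 .
\]

\textit{Step 3: the selected shift reveals the noise.} For every $p\in\cA_+$, Step 2, \eqref{eq:anchor}, \eqref{eq:inv-noise} and Lemma \ref{lem:estimate} give
\begin{equation}\label{eq:feasible}
\dist(p+t^*,p)\le22\delta/\gamma^2+\delta+2\delta\le23\delta/\gamma^2 .
\end{equation}
Thus $t^*$ satisfies \eqref{eq:select}, and the selection stage returns some $t_+\in\cA_+$. Apply \eqref{eq:feasible} with $p=t_+$ and \eqref{eq:select} with $p=t^*$. Both inequalities involve the point $t_++t^*$, so
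\[
\dist(t_+,t^*)\le\dist(t_+,t_++t^*)+\dist(t^*+t_+,t^*)\le46\delta/\gamma^2 .
\]
Let $h\in\{\zeta,\zeta^2\}$ with $\zeta\in\cG$. From $b(t^*)\le3\delta$, \eqref{eq:anchor}, \eqref{eq:inv-noise} and Lemma \ref{lem:estimate}, we get $|\hQ(t^*,h)-\E[c_+(X)h(X)]|\le5\delta$. Hence
\[
\big|\hQ(t_+,h)-\E[c_+(X)h(X)]\big|\le48\delta/\gamma^2 .
\]
Now exchange the two labels. This replaces $\lambda$, $g$, $\teta$ and $c_+$ by $-\lambda$, $-g$, $1-\teta$ and $1-c_-$, and it replaces positive shifts by negative ones. The same three steps show that $t_-$ exists and that
\[
\big|\hQ(t_-,h)-\E[c_-(X)h(X)]\big|\le48\delta/\gamma^2 .
\]

\textit{Step 4: loss correction.} By \eqref{eq:mix}, with all functions evaluated at $X$,
\[
J(\zeta):=\E\big[(c_+-c_-)\zeta^2+2(c_--\teta)\zeta\big]=\E\big[a(\zeta-\eta)^2\big]-\E\big[a\eta^2\big].
\]
By Step 3, $|\hat J(\zeta)-J(\zeta)|\le192\delta/\gamma^2+2\delta\le193\delta/\gamma^2$ for all $\zeta\in\cG$. Since $\eta\in\cG$ and $a\ge1/2$,
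\[
\tfrac12\err(\heta)\le J(\heta)-J(\eta)\le387\delta/\gamma^2\le\varepsilon/2 .\qedhere
\]
\end{proof}

\subsection{Proof for Lemma \ref{lem:trace}}
\begin{proof}
First let $X=Z$. We write $\|\cdot\|_2$ for the norm in Gaussian $L^2$, and $\phi_k$ for the component of degree $k$ in the Hermite expansion of a function $\phi$. Recall that differentiation lowers the degree by one and that $\|\nabla\phi_k\|_2^2=k\|\phi_k\|_2^2$. Define
\[
M=\sum_{k\ge1}\frac1k\,\E\big[\nabla F_k\nabla F_k^\top\big],\qquad\text{so that}\qquad\operatorname{tr}M=\sum_{k\ge1}\|F_k\|_2^2\le1 .
\]
For $\|p\|\le1$, let $\phi^p(z)=h(z-p)e^{p^\top z-\|p\|^2/2}$. Then $\E[F(Z+p)h(Z)]=\E[F(Z)\phi^p(Z)]$, and
\[
\sum_{k\ge1}k\|\phi^p_{k-1}\|_2^2=\|\phi^p\|_2^2+\|\nabla\phi^p\|_2^2\le e\big(1+(L+1)^2\big)\le16L^2 .
\]
Let $F^N=\sum_{k\le N}F_k$. The derivative of $p\mapsto\E[F^N(Z+p)h(Z)]$ in a direction $v$ equals $\sum_{1\le k\le N}\E[(v^\top\nabla F_k)\,\phi^p_{k-1}]$. By the Cauchy--Schwarz inequality, its absolute value is at most $4L\|M^{1/2}v\|$. Integrating from $p'$ to $p$ and letting $N\to\infty$ proves the claim for $X=Z$.

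In general, apply this to $F(X_0+\cdot)$ and $h(X_0+\cdot)$, conditionally on $X_0$. This gives matrices $M(X_0)$ that do not depend on $h$. By Jensen's inequality, $M=\E M(X_0)$ has the required property.
\end{proof}

\subsection{Proof for Theorem \ref{thm:clean}}
\begin{proof}
Apply Lemmas \ref{lem:estimate} and \ref{lem:invariance} with $D=1$. For unit vectors $u$ and $u'$, put
\[
\dist^*(u,u')=\max\{\dist(u,u'),\dist(-u,-u')\}.
\]
Let $\cU$ be a maximal set of unit vectors whose pairwise distances exceed $4\delta$. For each $u\in\cU$, let $\heta_u\in\cG$ minimize, up to an additive $\delta$,
\begin{align*}
\hat J_u(\zeta)={}&\big[\hQ(u,\zeta^2)-\hQ(-u,\zeta^2)\big]-\big[\hQ(u,\zeta)-\hQ(-u,\zeta)\big]\\
&+\kappa^{-1}\big[\hQ(u,\zeta)+\hQ(-u,\zeta)-2\hQ(0,\zeta)\big].
\end{align*}
The estimator returns the candidate $\heta_u$ with the smallest average of $(\heta_u(x)-\mathbf 1\{y=1\})^2$ over the clean samples. Fix $g\notin\cE$ as in the theorem, and work on the event of Lemma \ref{lem:estimate}.

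\textit{Step 1: there are few candidates.} Take $M$ from Lemma \ref{lem:trace} for $F=\teta$. Distinct $u,u'\in\cU$ satisfy $4\delta<2\delta+4L\|M^{1/2}(u-u')\|$. So the points $M^{1/2}u$ are $\delta/(2L)$-separated. Sudakov's minoration \citep[Chapter 5]{wainwright} gives
\[
c\,\frac\delta L\sqrt{\log|\cU|}\le\E\max_{u\in\cU}Z^\top M^{1/2}u\le\sqrt{\operatorname{tr}M}\le1 .
\]
Hence $\log|\cU|\le CL^2/\delta^2$.

\textit{Step 2: one candidate is accurate.} Let $h\in\{\zeta,\zeta^2\}$ with $\zeta\in\cG$. By \eqref{eq:inv-f}, $\E|\eta(X+g)-\eta_\uparrow(X)|\le\delta/4$. Thus $Q(g,h)$ is within $\delta/4$ of
\[
\E\big[c_+(X+g)\,\eta_\uparrow(X)h(X)\big]+\E\big[c_-(X+g)\,(1-\eta_\uparrow(X))h(X)\big].
\]
The functions $\eta_\uparrow h/2$ and $(1-\eta_\uparrow)h/2$ are $L$-Lipschitz with values in $[0,1]$. By \eqref{eq:inv-noise}, removing the shift from $c_+$ and from $c_-$ costs at most $2\delta$ each. The same reasoning applies to $-g$ and $\eta_\downarrow$.

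By maximality, some $u\in\cU$ has $\dist^*(u,g)\le4\delta$. For this $u$,
\[
\big|\hQ(u,h)-\E[(c_-+a\eta_\uparrow)h]\big|\le10\delta,\qquad\big|\hQ(-u,h)-\E[(c_-+a\eta_\downarrow)h]\big|\le10\delta .
\]
Put $\omega=a(\eta_\uparrow-\eta_\downarrow)$, and note that $\sigma/3\le\kappa\le1$. Up to an error of at most $40\delta+22\delta/\kappa\le186\delta/\sigma$, the objective $\hat J_u(\zeta)$ equals
\[
\E\big[\omega\zeta^2-\omega\zeta+\kappa^{-1}a(\eta_\uparrow+\eta_\downarrow-2\eta)\zeta\big]=\E\big[\omega(\zeta-\eta)^2\big]-\E\big[\omega\eta^2\big],
\]
where the equality is the second identity in \eqref{eq:curvature}. Therefore $\E[\omega(\heta_u-\eta)^2]\le373\delta/\sigma$.

By the first part of \eqref{eq:curvature}, $\omega\ge(1-\rho)\sigma e^{-B}/3$ wherever $|\lambda|\le B$. Hence
\[
\err(\heta_u)\le\varepsilon+\frac{1119\,\delta e^B}{(1-\rho)\sigma^2}\le2\varepsilon .
\]

\textit{Step 3: choosing a candidate.} The clean squared risk of a candidate equals its error plus a constant. By Hoeffding's inequality, with probability at least $1-\delta$, the error of the selected candidate exceeds the smallest error by at most $2\sqrt{\log(2|\cU|/\delta)/(2m)}$. By Step 1 and the assumption on $m$, this is at most $\varepsilon$.
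\end{proof}

\end{document}
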